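# Rigid MultiFun-DAG: Identifiability at All Edge Weights and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multivariate functional directed acyclic graph (MultiFun-DAG) of Lan et al. (2024), a node holds $L$ functions expanded in $K$ basis functions, and each edge is a Kronecker product. The graph is identified there by assuming equal noise variances. This paper asks which noise covariances make the bilinear edges identify the graph by themselves, whatever the edge weights are. We prove that almost all noise covariances do so if and only if $(L-2)(K-2)\ge2$. The threshold does not depend on the number of nodes, and neither faithfulness nor genericity of the weights is needed. For diagonal noise and invertible edges, the sharp threshold is $\min(L,K)\ge3$. We also give a convex algorithm that recovers a bounded-degree graph on $P$ nodes from noisy curves with $O(\beta^{-2}\log P)$ samples, where $\beta$ is the norm of the weakest edge.

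## 1 Introduction

A linear Gaussian directed acyclic graph (DAG) is usually not determined by its distribution, since every ordering of the nodes gives an exact fit. Lan et al. (2024) introduced MultiFun-DAG for nodes that consist of several curves, and removed this ambiguity by giving all latent noise coordinates one variance. That assumption depends on the units of measurement. It is hard to defend when one node records speeds and another records waiting times.

Their model has a second feature, introduced for interpretability and stable estimation. An edge acts on the function index and the basis index separately, so its matrix is a Kronecker product. Two properties of such matrices matter here. (1) **Closure under composition**: a product of Kronecker products is a Kronecker product. (2) **No closure under addition**: a sum of them usually is not. A regression against the causal order involves sums, so it should lose the bilinear form.

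The difficulty is cancellation. In a large graph many terms enter each regression, and specially tuned weights might restore the form. Discarding a null set of weights does not settle the statistical problem, because weights near that set can require arbitrarily many samples. This leads to three questions. (1) Can a condition on the noise alone rule out every misleading cancellation, in every DAG? (2) For which node sizes is that condition typical? (3) Does it give a sample size that is uniform over the weights?

Our contributions are as follows.

- We give a condition on pairs of noise covariances, called rigidity, under which the model is identifiable at all edge weights (Theorem 1). Competing models may have arbitrary noise.
- We find the sharp dimension thresholds for general noise and for diagonal noise (Theorems 2 and 3).
- We prove a uniform finite-sample guarantee (Theorem 4). For large nodes, a small random perturbation of any noise covariances gives a rigidity margin that does not shrink with the dimension (Theorem 5).

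## 2 Related Work

### 2.1 Identifiability of linear DAGs

**Conditional independence methods** recover a Markov equivalence class under faithfulness. They are not uniformly consistent under that assumption alone (Robins et al., 2003), and nearly unfaithful weights can occupy a large volume (Uhler et al., 2013).

**Restrictions on the noise** can identify the DAG at all weights. The standard examples are non-Gaussianity (Shimizu et al., 2006) and equal variances (Peters and Bühlmann, 2014). Ghoshal and Honorio (2018) remove sinks one at a time, using variance comparisons and the CLIME precision estimator of Cai et al. (2011). Our algorithm follows their scheme with a different test for sinks.

**Restrictions on the coefficients** include equalities among weights (Boege et al., 2024) and the trace condition for vector-valued pairs (Janzing et al., 2010). The closest work is the multi-view model of Heurtebise et al. (2025), which in our terms has diagonal edge matrices. Their second-order identifiability theorem assumes diverse cross-view noise correlations, together with nonzero correlation between adjacent variables. We share their idea that differences between noise covariances can replace non-Gaussianity. Their model is a scalar DAG in each coordinate, however, whereas bilinear edges mix coordinates and may be singular or rectangular.

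### 2.2 Functional and bilinear models

Functional DAGs have been identified through nonlinearity (Lee and Li, 2022) and non-Gaussianity (Zhou et al., 2023). Li and Tan (2026) weaken equal variances to an ordering of conditional covariance norms. Their condition covers linear Gaussian models, but it still compares scales across nodes. Rigidity is unaffected by rescaling.

Bilinear regression is studied by Hoff (2015), and nearest Kronecker products by Van Loan and Pitsianis (1993). The range $(L-2)(K-2)\ge2$ is known in quantum information. It is exactly the range in which some unitary map sends no product vector to a product vector (Chen et al., 2008). Our Lemma 3 adapts that dimension count to positive definite maps and product subspaces. We know of no earlier link between this threshold and causal identifiability.

## 3 Proposed Model

### 3.1 MultiFun-DAG with unrestricted noise

There are $P\ge2$ nodes. Node $j$ has *shape* $(L_j,K_j)$ and dimension $n_j=L_jK_j$. Its latent vector $x_j$ stacks the coefficient vectors $x_{j1},\dots,x_{jL_j}\in\mathbb R^{K_j}$. The model is

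$$
x_j=\sum_i C_{ji}x_i+\xi_j,\qquad C_{ji}=A_{ji}\otimes D_{ji},\qquad Y_{jl}=B_jx_{jl}+e_{jl}. \tag{1}
$$

Here $A_{ji}$ is $L_j\times L_i$ and $D_{ji}$ is $K_j\times K_i$. The edges $i\to j$ are the pairs with $C_{ji}\ne0$, and they form a DAG. The noises $\xi_j\sim\mathcal N(0,\Omega_j)$ and $e_{jl}\sim\mathcal N(0,r_{jl}^2I_T)$ are independent, with $\Omega_j\succ0$. The unknown basis $B_j$ is $T\times K_j$ with orthonormal columns, and $K_j<T$. Only the curves $Y_{jl}$ are observed. Lan et al. take $\Omega_j$ diagonal, and then assume $\Omega_j=\omega_0^2I$ for identification.

Put $R=I-C$ and $\Omega=\operatorname{diag}(\Omega_1,\dots,\Omega_P)$. The latent covariance $\Sigma$ has inverse $\Phi=R^\top\Omega^{-1}R$. A *sink* is a node without children. The *family* of a node consists of that node and its children. An unmarked matrix norm is the operator norm.

Let $\mathcal K_r$ denote the sums of at most $r$ products $A\otimes D$, with sizes given by the two nodes involved. Rearranging entries by $A\otimes D\mapsto\operatorname{vec}(A)\operatorname{vec}(D)^\top$ is a Frobenius isometry that identifies $\mathcal K_r$ with the matrices of rank at most $r$. Hence $\mathcal K_r$ is closed, and the distance to it is computed by one singular value decomposition.

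### 3.2 Equivalence class and rigid noise

**Definition 1.** A model (1) is *identifiable* if every model (1) with the same law of $Y$ differs from it only by basis rotations $B_j\mapsto B_jQ_j$, $x_j\mapsto(I\otimes Q_j)^\top x_j$, with $Q_j$ orthogonal. The competitor may have any DAG, any positive definite noise covariances and any basis sizes below $T$.

Rotations preserve the graph. As in Theorem 1 of Lan et al., the measurement layer can be removed first.

**Proposition 1.** *The law of $Y$ determines $r_{jl}^2$, $K_j$ and the column space of $B_j$. Once the bases are fixed, it determines $\Sigma$.*

*Proof.* We have $\operatorname{Cov}(Y_{jl})=B_j\operatorname{Cov}(x_{jl})B_j^\top+r_{jl}^2I$. Its smallest eigenvalue is $r_{jl}^2$, with eigenspace $\operatorname{col}(B_j)^\perp$. Writing $Y_j$ for the stacked curves of node $j$, we then have

$$
\Sigma_{jk}=(I\otimes B_j)^\top\operatorname{Cov}(Y_j,Y_k)(I\otimes B_k)-\mathbb 1_{j=k}\operatorname{diag}_l(r_{jl}^2)\otimes I. \tag{2}
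$$

∎

**Definition 2.** The *margin* of an ordered pair of noise covariances is

$$
\kappa(\Omega_a,\Omega_b)=\min\{\|M\Omega_b-\Omega_aS\|_F:\ M\in\mathcal K_1,\ \|M\|_F=1,\ S\in\mathcal K_2\}.
$$

The pair is *rigid* if its margin is positive. Equivalently, $\Omega_a^{-1}M\Omega_b\notin\mathcal K_2$ for every nonzero $M\in\mathcal K_1$.

**Condition 1.** The pair $(\Omega_a,\Omega_b)$ is rigid whenever $a\ne b$ belong to a common family.

Rigidity is preserved by $x_j\mapsto(U_j\otimes V_j)x_j$ for any invertible $U_j,V_j$. In particular, it does not depend on the units of any curve. Equal-variance noise is not rigid, so Condition 1 complements the assumption of Lan et al.

### 3.3 Estimation by removing sinks

The regression of $x_i$ on all other nodes has coefficients $-\Gamma_{ia}$, $a\ne i$, where $\Gamma_{ia}=\Phi_{ii}^{-1}\Phi_{ia}$. Define the *defect* of node $i$ by

$$
\delta_i=\max_{a\ne i}\operatorname{dist}_F(\Gamma_{ia},\mathcal K_1).
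$$

**Algorithm 1.** The input is $N$ independent samples, the sizes $K_j$, and tuning parameters $\lambda,\beta$.

1. Let $\hat r_{jl}^2$ be the smallest eigenvalue of the sample covariance of $Y_{jl}$. Let $\hat B_j$ hold the top $K_j$ eigenvectors of the sample covariance of $Y_{j1}$. Obtain $\hat\Sigma$ by substitution in (2), and set $U=\{1,\dots,P\}$.
2. For each $i\in U$, choose blocks $(\hat H_k)_{k\in U}$ minimizing $\sum_k\|H_k\|$ subject to
$$\Big\|\sum_{k\in U}\hat\Sigma_{ak}H_k-\mathbb 1_{a=i}I\Big\|\le\lambda\quad\text{for all }a\in U.$$
Compute $\hat\delta_i$ from $\hat\Gamma_{ia}=(\hat H_a\hat H_i^{-1})^\top$. Report failure if a program is infeasible or an inverse does not exist.
3. Select $i$ minimizing $\hat\delta_i$. Its parents are the $a\in U\setminus\{i\}$ with $\|\hat\Gamma_{ia}\|_F>\beta/2$.
4. Remove $i$ from $U$, and return to step 2 if $|U|\ge2$.

The algorithm solves $O(P^2)$ semidefinite programs of polynomial size and needs no initial guess.

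## 4 Theoretical Properties

The first lemma shows that a misleading cancellation, however many nodes it involves, forces a relation between just two noise covariances.

**Lemma 1 (Two-node obstruction).** *Every sink has defect zero. If $i$ is not a sink and $\delta_i=0$, then*

$$M\Omega_b=\Omega_aS$$

*for some distinct $a,b$ in the family of $i$, some nonzero $M\in\mathcal K_1$ and some $S\in\mathcal K_2$. If all edge matrices are invertible, then so is $M$.*

**Theorem 1 (Identifiability at all weights).** *Under Condition 1, the nodes of defect zero are exactly the sinks, and the model is identifiable.*

*Proof.* Both statements are proved in Appendix A.1. ∎

Theorem 1 covers unfaithful models, such as a triangle with $C_{31}=-C_{32}C_{21}$, in which the adjacent nodes 1 and 3 are independent. We next determine when its hypothesis is typical. Call node $j$ *large* if $(L_j-2)(K_j-2)\ge2$, and *small* otherwise. The smallest large shapes are $3\times4$ and $4\times3$.

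**Theorem 2 (Sharp threshold).**

1. *If all nodes are large, then for Lebesgue-almost every $(\Omega_1,\dots,\Omega_P)$ all pairs are rigid. For such noise, the model is identifiable for every DAG and all edge weights.*
2. *If two nodes are small, there is a nonempty open set of $(\Omega_1,\dots,\Omega_P)$, each of which admits a non-identifiable model with one edge.*

*In particular, for a common shape $(L,K)$, almost every noise makes all models identifiable if and only if $(L-2)(K-2)\ge2$.*

*Proof.* See Appendix A.2. ∎

Diagonal noise belongs to the exceptional set, since an edge matrix with a single nonzero entry can then be reversed. For invertible edges it has its own threshold.

**Theorem 3 (Diagonal noise).** *Let all nodes have shape $(L,K)$, and let $\Omega_j=\operatorname{diag}_{l,k}(\omega^2_{j,l,k})$.*

1. *Suppose that, for all $a\ne b$ and all permutations $\pi,\pi'$, the $L\times K$ table $[\omega^2_{b,\pi(l),\pi'(k)}/\omega^2_{a,l,k}]$ has rank at least 3. Then every model with invertible edge matrices is identifiable. If $\min(L,K)\ge3$, almost all variances satisfy this hypothesis.*
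2. *If $\min(L,K)\le2$, every choice of variances admits a non-identifiable model with one invertible edge.*

*Proof.* See Appendix A.3. ∎

For finite samples we need quantitative assumptions. Put $n=\max_jn_j$ and $m=T\max_jL_j$.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[\Lambda^{-1},\Lambda]$, and $r_{jl}^2\le\Lambda$. Every node has at most $d$ neighbors. Every edge has $\|C_{ji}\|_F\ge\beta$, where $0<\beta\le\sqrt n\Lambda$. The margins in Condition 1 are at least $\kappa\in(0,\Lambda]$.

**Lemma 2 (Uniform gap).** *Under Condition 2, every node that is not a sink satisfies*

$$\delta_i\ge\eta:=\beta\Lambda^{-2}(1+4\Lambda^4/\kappa)^{-d}.$$

**Theorem 4 (Uniform recovery).** *Assume Condition 2. Put $s=d^2+1$ and $\lambda=\eta/(20\sqrt n\,s\Lambda^4)$. There is a universal constant $c$ such that Algorithm 1 returns the true DAG with probability at least $1-\alpha$ whenever*

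$$N\ge c\,\Lambda^{16}s^4\,n\,\frac{m+\log(P/\alpha)}{\eta^2}.$$

*Proof.* Both statements are proved in Appendix A.4. ∎

With the other parameters fixed, this is $O(\beta^{-2}\log P)$, the order needed even to locate one weak edge. Indeed, take $\Omega_2=\dots=\Omega_P$ and consider the $P-1$ models with a single edge $1\to j$ of norm $\beta$. Each has Kullback–Leibler divergence at most $\Lambda^2\beta^2/2$ from the empty model, so Fano's inequality gives the matching lower bound.

The next theorem shows that a fixed margin is attainable for exponentially many nodes at once.

**Theorem 5 (Dimension-free margin).** *Let all nodes have shape $(L,K)$, with $\max(L/K,K/L)\le\tau$. Let $\Omega_j^0$ be any symmetric matrices with eigenvalues in $[\Lambda^{-1},\Lambda]$, and let $0<\sigma\le1/(6\Lambda)$. Set*

$$\Omega_j=\Omega_j^0+\sigma G_j,\qquad G_j=(Z_j+Z_j^\top)/\sqrt{2n},$$

*where all entries of the $Z_j$ are independent standard normals. Suppose $\min(L,K)$ exceeds a constant depending only on $\tau$ and $\Lambda/\sigma$. Then, with probability at least $1-2P^2e^{-n/8}$, all $\Omega_j$ are positive definite and*

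$$\min_{a\ne b}\kappa(\Omega_a,\Omega_b)\ge\frac{c\,\sigma}{\sqrt{\tau\log(\Lambda/\sigma)}}$$

*for a universal $c>0$.*

*Proof.* See Appendix A.5. ∎

Finally, a guarantee at all weights cannot tolerate a hidden confounder, however large the nodes are.

**Proposition 2.** *For any common shape and almost every noise, some model $1\leftarrow h\to2$ gives $(x_1,x_2)$ the law of a model $1\to2$ with a nonzero bilinear edge.*

*Proof.* See Appendix A.6. ∎

## 5 Numerical illustration

The following example is computed exactly. Take two nodes of shape $3\times3$, and let $t_{lk}$ equal 2 for $l=k$ and 1 otherwise. Set

$$x_2=\tfrac12x_1+\xi_2,\qquad\Omega_1=I,\qquad\Omega_2=\tfrac14\operatorname{diag}(t_{lk}).$$

Both $[t_{lk}]$ and $[1/t_{lk}]$ have rank 3, so Theorem 3 applies.

Since $\Sigma_{22}\prec\Sigma_{11}$, ordering by covariance norm puts the effect first. The total least-squares score fails too. Its minimum in the true order is $12$, while the reversed order with coefficient $I\otimes I$ scores $21/2$.

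The reverse regression is diagonal with entries $2/(1+t_{lk})$. This table has singular values $8/3,1/3,1/3$. Hence $\delta_1=\sqrt2/3$ and $\delta_2=0$, which gives the correct direction.

## 6 Conclusion

From shape $3\times4$ upward, almost every noise makes every MultiFun-DAG identifiable, and below that threshold this fails. Several questions remain. Theorem 2 does not decide systems with exactly one small node. We do not know whether the exponential dependence on $d$ in Lemma 2 is necessary. Systems with several univariate nodes, such as the traffic study of Lan et al., lie below the threshold and need further assumptions for a guarantee at all weights. We have not tested Algorithm 1 on data.

# Appendix

## A Proofs of the theoretical properties

### A.1 Proof of Lemma 1 and Theorem 1

**For Lemma 1.** Label the nodes in a causal order, so that $R_{ka}=0$ for $k<a$ and $R_{aa}=I$. Every block of $R$ lies in $\mathcal K_1$. Let $F$ be the family of $i$, and put

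$$V=\Phi_{ii}^{-1},\qquad J_k=VR_{ki}^\top\Omega_k^{-1}.$$

Then $J_k\ne0$ exactly when $k\in F$, and

$$\Gamma_{ia}=\sum_{k\in F}J_kR_{ka}. \tag{3}$$

This includes $a=i$, where $\Gamma_{ii}=I\in\mathcal K_1$. If $i$ is a sink, then $V=\Omega_i$ and $\Gamma_{ia}=R_{ia}$, so $\delta_i=0$.

Otherwise let $b=\max F>i$. By (3), $J_b=\Gamma_{ib}$. For $k\in F$ define

$$M_k=R_{ki}\Gamma_{ib},\qquad S_k=(R_{bi}J_k)^\top.$$

Since $V$ is symmetric,

$$M_k\Omega_b=R_{ki}VR_{bi}^\top=\Omega_kS_k. \tag{4}$$

For $a\in F\setminus\{b\}$, multiplying (3) on the left by $R_{bi}$ gives

$$S_a^\top=R_{bi}\Gamma_{ia}-R_{bi}\Gamma_{ib}R_{ba}-\sum_{k\in F,\ a<k<b}S_k^\top R_{ka}. \tag{5}$$

Now suppose $\delta_i=0$. Then every $M_k$ lies in $\mathcal K_1$. Because $M_i=J_b\ne0$, there is a largest $a\in F\setminus\{b\}$ with $M_a\ne0$. By (4), every $S_k$ in the sum in (5) vanishes. Therefore $S_a\in\mathcal K_2$, and (4) with $k=a$ is the required relation. If the edge matrices are invertible, so is $M_a=R_{ai}VR_{bi}^\top\Omega_b^{-1}$. ∎

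**For Theorem 1.** The description of sinks follows from Lemma 1. By Proposition 1, we may rotate a competitor $(C',\Omega')$ so that it has the same bases and the same $\Sigma$.

Let $i$ be a sink of the competitor. Defects depend only on $\Sigma$, so $\delta_i=0$, and $i$ is also a sink of the true graph. Thus $C_{ia}=-\Gamma_{ia}=C'_{ia}$ for $a\ne i$, and $\Omega_i=\Phi_{ii}^{-1}=\Omega_i'$. Deleting $i$ leaves two models with equal covariance, and the true one still satisfies Condition 1. Induction completes the proof. ∎

### A.2 Proof of Theorem 2

**For part 1.** It suffices to show that almost every pair $(\Omega_1,\Omega_2)$ at two large nodes is rigid. By Lemma 3 in Appendix B, we may assume that neither matrix maps a nonzero proper product subspace onto a product subspace. Suppose

$$M\Omega_2=\Omega_1S,\qquad M=A\otimes D,\quad\|M\|_F=1,\quad S\in\mathcal K_2. \tag{6}$$

Let $p=\operatorname{rank}A$ and $q=\operatorname{rank}D$. Both $M$ and $S$ have rank $\rho=pq$. Moreover,

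$$\Omega_1\operatorname{col}S=\operatorname{col}M,\qquad\Omega_2\operatorname{col}M^\top=\operatorname{col}S^\top.$$

So neither $\operatorname{col}S$ nor $\operatorname{col}S^\top$ is a proper product subspace.

*Step 1: the supports of $S$.* Write $S=\sum_tA_t\otimes D_t$ with as few terms as possible. Call the spaces

$$\sum_t\operatorname{col}A_t,\qquad\sum_t\operatorname{col}A_t^\top,\qquad\sum_t\operatorname{col}D_t,\qquad\sum_t\operatorname{col}D_t^\top$$

its supports. We claim that $\rho\ge2$ and that each support has dimension at most $\rho$.

If there is one term, the column and row spaces of $S$ are product subspaces. Then $\rho=n_1=n_2$, and the claim follows.

If there are two terms, then $A_1,A_2$ are linearly independent, as are $D_1,D_2$. Suppose $A_1y$ and $A_2y$ were dependent for every $y$. By Lemma 4, $A_t=zy_t^\top$ with $y_1,y_2$ independent. Then $\operatorname{col}S=z\otimes(\operatorname{col}D_1+\operatorname{col}D_2)$ would be a proper product subspace, which is excluded.

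Hence $A_1y,A_2y$ are independent for some $y$. The map

$$w\mapsto S(y\otimes w)=A_1y\otimes D_1w+A_2y\otimes D_2w$$

has kernel $\ker D_1\cap\ker D_2$ and rank at most $\rho$. This bounds the fourth support. Transposing $S$ or exchanging the two factors bounds the other three. The first support contains $A_1y$ and $A_2y$, so $\rho\ge2$.

*Step 2: the dimension of the possible $(M,S)$.* Fix $p,q$. The matrices $M$ of norm one form a set of dimension

$$p(L_1+L_2-p)+q(K_1+K_2-q)-2.$$

For $\nu=1,2$, put $\ell_\nu=\min(\rho,L_\nu)$ and $k_\nu=\min(\rho,K_\nu)$. To specify $S$, choose four subspaces of these dimensions containing its supports. Then choose an $\ell_1\ell_2\times k_1k_2$ matrix of rank at most two. The dimension is at most

$$\sum_\nu[\ell_\nu(L_\nu-\ell_\nu)+k_\nu(K_\nu-k_\nu)]+2\ell_1\ell_2+2k_1k_2-4\le\sum_\nu(\ell_\nu L_\nu+k_\nu K_\nu-2).$$

The pairs $(M,S)$ therefore lie in a semialgebraic set of dimension at most $f_1+f_2$, where

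$$f_\nu=p(L_\nu-p/2)+q(K_\nu-q/2)+\ell_\nu L_\nu+k_\nu K_\nu-3.$$

*Step 3: the constraints on the noise.* Fix $(M,S)$ for which (6) has a positive definite solution. By Lemma 3(1), the relation $\Omega_1\operatorname{col}S=\operatorname{col}M$ imposes at least $\rho(n_1-\rho)$ independent linear conditions on $\Omega_1$. Given $\Omega_1$, equation (6) prescribes $\Omega_2$ on the $\rho$-dimensional space $\operatorname{col}M^\top$. This imposes a further $\rho(n_2-\rho)+\rho(\rho+1)/2$ conditions. The solutions thus have codimension at least $g_1+g_2$, where

$$g_\nu=\rho(n_\nu-\rho)+\rho(\rho+1)/4.$$

Lemma 5 gives $f_\nu<g_\nu$. So the semialgebraic set of these solutions $(M,S,\Omega_1,\Omega_2)$ has smaller dimension than the space of pairs $(\Omega_1,\Omega_2)$, and its projection to that space is null. There are finitely many choices of $(p,q)$, which proves part 1.

**For part 2.** We first find, for a small shape $(L,K)$, an open set of covariances that map some nonzero product vector to a product vector.

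Let $e=e_1\otimes e_1$. The nonzero product vectors form a manifold whose tangent space at $e$ is an orthogonal sum $\mathcal T=\mathbb Re\oplus\mathcal T_0$. Smallness says exactly that

$$\dim\mathcal T^\perp=(L-1)(K-1)\le L+K-2=\dim\mathcal T_0.$$

Choose a surjection $E:\mathcal T_0\to\mathcal T^\perp$ with $\|E\|<1/2$, and extend it by zero on $\mathcal T_0^\perp$. Then $\Omega^0=I+E+E^\top$ is positive definite, fixes $e$, and satisfies $\mathcal T+\Omega^0\mathcal T=\mathbb R^{LK}$. Hence the map $(u,v)\mapsto\Omega^0u-v$ on pairs of product vectors is a submersion at its zero $(e,e)$. By the implicit function theorem, $\Omega u=v$ has a solution in nonzero product vectors for every $\Omega$ near $\Omega^0$.

Let nodes 1 and 2 be small, with such solutions $\Omega_\nu u_\nu=v_\nu$. Take the single edge $C_{21}=v_2u_1^\top\in\mathcal K_1$. The reverse coefficient is

$$\Sigma_{12}\Sigma_{22}^{-1}=v_1v_2^\top\big(\Omega_2+(u_1^\top v_1)v_2v_2^\top\big)^{-1}=\frac{v_1u_2^\top}{1+(u_1^\top v_1)(u_2^\top v_2)}\in\mathcal K_1.$$

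Its residual is independent of $x_2$ and has positive definite covariance. So a model with the single edge $2\to1$ has the same law. ∎

### A.3 Proof of Theorem 3

**For part 1.** By Lemma 1 and the induction in Appendix A.1, it suffices to show that $\Omega_a^{-1}(A\otimes D)\Omega_b\notin\mathcal K_2$ for invertible $A,D$. Expanding the determinants gives permutations $\pi,\pi'$ such that all $A_{l,\pi(l)}$ and $D_{k,\pi'(k)}$ are nonzero. The rearrangement of $\Omega_a^{-1}(A\otimes D)\Omega_b$ contains the submatrix

$$\Big[A_{l,\pi(l)}\,\frac{\omega^2_{b,\pi(l),\pi'(k)}}{\omega^2_{a,l,k}}\,D_{k,\pi'(k)}\Big]_{l,k},$$

which has rank at least 3. If $L,K\ge3$, each of the finitely many tables has a $3\times3$ minor that is a nonzero rational function of the variances. This gives the last assertion.

**For part 2.** If $L=1$ or $K=1$, every matrix lies in $\mathcal K_1$, so every one-edge model can be reversed. Otherwise assume $L=2$ by symmetry, and put $t_{lk}=\omega^2_{2,l,k}/\omega^2_{1,l,k}$. The edge $C_{21}=\operatorname{diag}(c_{lk})$ has reverse coefficient $\operatorname{diag}(c_{lk}/(c_{lk}^2+t_{lk}))$.

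Choose $\theta>0$ so small that all $z_k=t_{2k}/\theta-2t_{1k}$ are positive. Set $c_{1k}=\sqrt{z_k}$ and $c_{2k}=\sqrt{\theta z_k}$. Then $c_{2k}^2+t_{2k}=2\theta(c_{1k}^2+t_{1k})$. The forward and reverse tables therefore both have proportional rows, so both coefficients lie in $\mathcal K_1$. ∎

### A.4 Proof of Lemma 2 and Theorem 4

**For Lemma 2.** Each of $\Omega_j$ and $V$ is a conditional covariance of $x$, so its eigenvalues lie in $[\Lambda^{-1},\Lambda]$. The identity $R\Sigma R^\top=\Omega$ then gives $\|R\|\le\Lambda$.

Use the notation of Appendix A.1. For $a\in F\setminus\{b\}$, put $\mu_a=\|M_a\|_F$ and $w_a=\sum_{k\in F,\,a<k<b}\mu_k$. Let $\bar\Gamma_{ia}$ denote a point of $\mathcal K_1$ nearest to $\Gamma_{ia}$, and set

$$\bar M=R_{ai}\bar\Gamma_{ib}\in\mathcal K_1,\qquad\bar S^\top=R_{bi}\bar\Gamma_{ia}-R_{bi}\bar\Gamma_{ib}R_{ba}\in\mathcal K_2.$$

By (4), $\|S_k\|_F\le\Lambda^2\mu_k$. Together with (5), this gives

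$$\|M_a-\bar M\|_F\le\Lambda\delta_i,\qquad\|S_a-\bar S\|_F\le2\Lambda^2\delta_i+\Lambda^3w_a.$$

The definition of the margin and (4) now yield

$$\kappa(\mu_a-\Lambda\delta_i)\le\|\bar M\Omega_b-\Omega_a\bar S\|_F\le3\Lambda^3\delta_i+\Lambda^4w_a.$$

Since $\kappa\le\Lambda$, we get $\mu_a\le(4\Lambda^4/\kappa)(\delta_i+w_a)$. Apply this to the at most $d$ elements of $F\setminus\{b\}$ in decreasing order. The result is $\mu_i\le(1+4\Lambda^4/\kappa)^d\delta_i$. On the other hand, $\mu_i=\|VR_{bi}^\top\Omega_b^{-1}\|_F\ge\beta/\Lambda^2$. ∎

**For Theorem 4.** Below, $c'$ denotes universal constants. We use the following standard bound (Vershynin, 2018, Section 4.7). For a centered Gaussian vector in $\mathbb R^k$ with covariance $\Psi$, and $N\ge k+u$, the sample covariance has error at most $c'\|\Psi\|\sqrt{(k+u)/N}$ with probability at least $1-2e^{-u}$.

By a union bound, with probability at least $1-\alpha$ every block $\operatorname{Cov}(Y_j,Y_k)$ is estimated within

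$$\epsilon_0=c'\Lambda\sqrt{(m+\log(P/\alpha))/N}.$$

Work on this event. Weyl's inequality gives $|\hat r_{jl}^2-r_{jl}^2|\le\epsilon_0$. The eigengap defining $\operatorname{col}B_j$ is at least $1/\Lambda$, so the Davis–Kahan theorem gives $\|\hat B_j-B_jQ_j\|\le c'\Lambda\epsilon_0$ for some orthogonal $Q_j$. Rotating the true model by the $Q_j$ preserves Condition 2. After this rotation, (2) and the bound on $N$ give

$$\max_{j,k}\|\hat\Sigma_{jk}-\Sigma_{jk}\|\le c'\Lambda^2\epsilon_0\le\epsilon:=\frac{\eta}{20\sqrt n\,s^2\Lambda^5}.$$

Note that $\lambda=s\Lambda\epsilon$.

Suppose only sinks have been removed so far. Then $x_U$ follows the model on the induced graph and satisfies Condition 2. Let $H$ be the $i$th block column of $\Sigma_{UU}^{-1}$. Its nonzero blocks correspond to $i$, its neighbors, or other parents of its children. There are at most $s$ of them, and each has norm at most $\Lambda$.

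Thus $H$ is feasible in step 2, and $\sum_k\|\hat H_k\|\le s\Lambda$. It follows that every block of $\Sigma_{UU}(\hat H-H)$ has norm at most $2\lambda$. Multiplying by $\Sigma_{UU}^{-1}$ gives

$$\max_k\|\hat H_k-H_k\|\le2s^2\Lambda^2\epsilon\le1/(2\Lambda).$$

Hence $\|\hat H_i^{-1}\|\le2\Lambda$. Writing $\Gamma_{ia}$ for the population quantity in the model on $U$, we obtain

$$\|\hat\Gamma_{ia}-\Gamma_{ia}\|_F\le\sqrt n\,(2\Lambda+2\Lambda^3)\,2s^2\Lambda^2\epsilon\le0.4\,\eta.$$

Every sink of $U$ therefore has $\hat\delta_i\le0.4\eta$. By Lemma 2, every other node has $\hat\delta_i\ge0.6\eta$. So step 3 selects a sink. It also finds the parents exactly, because $\Gamma_{ia}=-C_{ia}$ at a sink and $\eta\le\beta$. Induction completes the proof. ∎

### A.5 Proof of Theorem 5

We use $\Pr(\|G_j\|>3)\le2e^{-n/4}$ (Davidson and Szarek, 2001). On the event $\mathcal E$ that all $\|G_j\|\le3$, every $\Omega_j$ has eigenvalues in $[1/(2\Lambda),2\Lambda]$. Fix $a\ne b$, and define

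$$\mathcal S=\{(M,S)\in\mathcal K_1\times\mathcal K_2:\|M\|_F^2+\|S\|_F^2=1\},$$

$$\Delta=M\Omega_b-\Omega_aS,\qquad\mu^2=\|M\|^2+\|S\|^2.$$

On $\mathcal E$, moving $M$ and $S$ by at most $\epsilon$ moves $\Delta$ by at most $4\Lambda\epsilon$, in either norm.

*Nets.* By the singular value decomposition of the rearrangements, each point of $\mathcal S$ is built from three $L\times L$ and three $K\times K$ factors of Frobenius norm at most 1. Covering each factor to accuracy $\epsilon/8$ shows that every subset of $\mathcal S$ contains a Frobenius $\epsilon$-net of log-cardinality at most

$$3(L^2+K^2)\log(24/\epsilon)\le6\tau n\log(24/\epsilon).$$

In operator norm, each factor is within $k^{-1/2}$ of its rank-$k$ truncation. Taking $k$ of order $\epsilon^{-2}$ shows that every subset contains an operator-norm $\epsilon$-net of log-cardinality at most $c(\epsilon)(L+K)$.

Set $\epsilon_1=\sigma/(16\Lambda)$ and $\mu_0^{-2}=64\,(1+6\tau\log(24/\epsilon_1))$.

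*Points with $\mu\le\mu_0$.* Fix such a point. Since $\mathbb EG_j^2\succeq I$, we have $\mathbb E\|\Delta\|_F^2\ge\sigma^2$. As a function of $(Z_a,Z_b)$, the quantity $\|\Delta\|_F$ is $\sigma\mu\sqrt{2/n}$-Lipschitz. The Gaussian Poincaré inequality gives $\mathbb E\|\Delta\|_F\ge3\sigma/4$ for $n\ge5$. Gaussian concentration then gives

$$\Pr(\|\Delta\|_F\le\sigma/2)\le e^{-n/(64\mu_0^2)}.$$

Take a union bound over a Frobenius $\epsilon_1$-net. On $\mathcal E$, outside an event of probability at most $e^{-n}$, all these points have $\|\Delta\|_F\ge\sigma/4$.

*Points with $\mu>\mu_0$.* Here $\|M\|$ or $\|S\|$ is at least $\mu_0/2$. In the first case choose unit vectors with $M^\top u=\|M\|v$. Then

$$\Delta^\top u=\sigma\|M\|(G_bv+w),$$

where $w$ is independent of $G_b$. The vector $G_bv$ is centered Gaussian with covariance $(I+vv^\top)/n$. Anderson's inequality and a Chernoff bound give

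$$\Pr(\|G_bv+w\|\le1/2)\le\Pr(\chi_n^2\le n/4)\le e^{-n/4}.$$

The second case is the same, using $G_a$ and a right singular vector of $S$. So each fixed point has $\|\Delta\|\ge\sigma\mu_0/4$ with probability at least $1-e^{-n/4}$.

Use an operator-norm net of accuracy $\sigma\mu_0/(32\Lambda)$. Its log-cardinality is at most $n/8$ once $\min(L,K)$ is large enough. On $\mathcal E$, outside an event of probability at most $e^{-n/8}$, all these points have $\|\Delta\|_F\ge\|\Delta\|\ge\sigma\mu_0/8$.

By homogeneity, the two cases give $\kappa(\Omega_a,\Omega_b)\ge\sigma\mu_0/8$. The total failure probability is at most $2Pe^{-n/4}+P(P-1)(e^{-n}+e^{-n/8})\le2P^2e^{-n/8}$. ∎

### A.6 Proof of Proposition 2

Assume $L\le K$ by symmetry, and fix a product vector $w\ne0$. For almost every $\Omega_h$, the vector $\Omega_hw$, viewed as an $L\times K$ matrix, has rank $L$. Then $D\mapsto(I\otimes D)\Omega_hw$ is surjective. By the implicit function theorem, the equation

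$$(I\otimes D)\Omega_hw=\Omega_1w+\epsilon^2(I\otimes D)\Omega_h(I\otimes D)^\top w$$

has a solution $D$ for small $\epsilon>0$. Take $C_{1h}=\epsilon I\otimes D$ and $C_{2h}=ww^\top$. The right side equals $\Sigma_{11}w$, so $\Sigma_{21}\Sigma_{11}^{-1}=\epsilon ww^\top$, a nonzero element of $\mathcal K_1$. ∎

## B Minor lemmas

A *product subspace* is a subspace $E\otimes E'$ with $E\subseteq\mathbb R^L$ and $E'\subseteq\mathbb R^K$. In this appendix $n=LK$. A large shape has $L,K\ge3$ and $\max(L,K)\ge4$.

**Lemma 3.**

1. *Let $\dim U=\rho$ and $U'=\Omega U$ for some $\Omega\succ0$. The symmetric matrices $X$ with $XU\subseteq U'$ form a space of codimension at least $\rho(n-\rho)$.*
2. *For a large shape, almost every $\Omega\succ0$ maps no nonzero proper product subspace onto a product subspace.*

*Proof.* (1) Positivity gives $U'\cap U^\perp=0$. If both diagonal blocks of such an $X$, relative to $U\oplus U^\perp$, vanish, then $XU\subseteq U'\cap U^\perp$, and so $X=0$. Thus $X$ is determined by its diagonal blocks.

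(2) Let $\dim E=p$, $\dim E'=q$ and $0<\rho=pq<n$. Put $u=L-p$ and $v=K-q$. Product subspaces of this type form a set of dimension $pu+qv$, and

$$\rho(n-\rho)-2(pu+qv)=qv(p^2-2)+pu(q^2-2)+pquv.$$

This is positive if $p,q\ge2$. If $p=1$ and $q\ge2$, it equals $qv(u-1)+u(q^2-2)>0$, and the case $q=1$, $p\ge2$ is symmetric. If $p=q=1$, it equals $(L-2)(K-2)-1>0$.

So pairs of $\rho$-dimensional product subspaces form a set of dimension less than $\rho(n-\rho)$. By (1), the matrices $\Omega$ that link some such pair form a semialgebraic set of positive codimension. ∎

**Lemma 4.** *Let $A_1,A_2$ be linearly independent matrices such that $A_1y,A_2y$ are dependent for every $y$. Then $A_t=zy_t^\top$ for some $z$ and independent $y_1,y_2$.*

*Proof.* This is a standard fact on locally dependent operators. Suppose $\operatorname{rank}A_1\ge2$, and write $A_2y=c(y)A_1y$ for $y\notin\ker A_1$. If $A_1y,A_1y'$ are independent, evaluating at $y+y'$ gives $c(y)=c(y')$. Any two vectors outside the kernel can be compared in this way with a third. So $c$ is constant, and continuity gives $A_2=cA_1$, a contradiction.

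Hence $A_1$ has rank one, and by symmetry so does $A_2$. A vector outside both kernels shows that their ranges agree. ∎

**Lemma 5.** *Let $(L,K)$ be large, let $1\le p\le L$ and $1\le q\le K$ be integers, and suppose $\rho=pq\ge2$. Put $\ell=\min(\rho,L)$ and $k=\min(\rho,K)$. Then*

$$f:=p(L-p/2)+q(K-q/2)+\ell L+kK-3\ <\ g:=\rho n-\tfrac34\rho^2+\tfrac14\rho.$$

*Proof.* Assume $L\le K$. Since $x(L-x/2)$ increases on $[0,L]$, and likewise for $K$,

$$f\le\bar f:=2\ell L-\ell^2/2+2kK-k^2/2-3,$$

with equality only if $(p,q)=(\ell,k)$.

If $\rho\le L$, then $f<\bar f$, because $pq=\rho<\rho^2=\ell k$. Also $n-2L-2K\ge-2$, so for the integer $\rho$,

$$g-\bar f=\rho(n-2L-2K)+\frac{\rho^2+\rho}{4}+3\ge\frac{(\rho-3)(\rho-4)}{4}\ge0.$$

If $L<\rho\le K$, then

$$g-\bar f=\rho K(L-2)-\frac{\rho^2-\rho}{4}-\tfrac32L^2+3\ge(L+1)^2\big(L-\tfrac94\big)-\tfrac32L^2+4.$$

The right side equals $5/2$ for $L=3$. It is positive for $L\ge4$, since then $L-9/4>3/2$.

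On $K\le\rho\le n$, the bound $\bar f$ is constant and $g$ is concave in $\rho$. The previous cases give $g\ge\bar f$ at $\rho=K$. At $\rho=n$,

$$4(g-\bar f)=(L^2-6)(K^2-6)+n-24\ge18.$$

Therefore $g>\bar f$ for $K<\rho\le n$. ∎
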